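\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bK}{\bar{K}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hD}{\hat{D}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Homogeneous Interior-Point Algorithm with Fewer Barrier Evaluations for Products of Non-Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
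\maketitle

\begin{abstract}
The homogeneous interior-point method of Skajaa and Ye, as analyzed by Papp and Y{\i}ld{\i}z, reaches accuracy $\eps$ with $O(\sqrt\nu\log\eps^{-1})$ linear systems and as many evaluations of a primal barrier with parameter $\nu$. We keep the first bound and lower the second when the cone is a Cartesian product. For arbitrary factors with barrier parameters $\nu_i$, our algorithm evaluates the $i$th barrier only $O(\sqrt{\nu_i}\log(2\nu/(\nu_i\eps)))$ times, for all $i$ at once. For factors of dimension at most $d$ with bounded parameters, $O(\nu^{\frac12-\frac1{2(d-1)}+\delta}\log\eps^{-1})$ evaluations of the whole barrier suffice, for any fixed $\delta>0$. For three-dimensional factors, the exponent of $\nu$ thus drops from $1/2$ to $1/4+\delta$.
\end{abstract}

\noindent\textbf{Keywords:} Non-symmetric conic optimization, Homogeneous self-dual model, Interior-point algorithm, Oracle complexity, Canonical barrier

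\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C51, 90C60

\section{Introduction}

Skajaa and Ye \cite{SY} gave an interior-point method for the primal-dual pair
\[
\text{(P):}\ \min\{c^\top x:\ Ax=b,\ x\in K\},\qquad
\text{(D):}\ \max\{b^\top y:\ A^\top y+s=c,\ s\in K^*\},
\]
in which $K\subset\R^n$ is a proper cone and $A\in\R^{m\times n}$ has rank $m$. The method learns about $K$ only through \emph{evaluations} of a barrier $F$, each returning the gradient and Hessian at one interior point. Papp and Y{\i}ld{\i}z \cite{PY} corrected its analysis. They proved that the complementarity gap and the linear residual shrink by a factor $\eps$ within $O(\sqrt\nu\log\eps^{-1})$ iterations, where $\nu$ is the parameter of $F$. Each iteration takes a constant number of linear systems and evaluations. Later papers treat full Newton steps \cite{PV} and other scalings \cite{BD,DTV,ZFD}; to our knowledge, none lowers the order of either count.

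In most applications the cone and its barrier split as
\begin{equation}\label{eq:product}
K=K_1\times\dots\times K_N,\qquad F(x)=\sum_{i=1}^NF_i(x_i),\qquad \nu=\sum_{i=1}^N\nu_i,
\end{equation}
where $F_i$ is a barrier with parameter $\nu_i$ for a proper cone $K_i\subset\R^{n_i}$. Models built from exponential and power cones have $n_i\le3$. We give an algorithm that meets the same termination criteria with $O(\sqrt\nu\log\eps^{-1})$ linear systems and needs fewer evaluations, in either of two senses.
\begin{itemize}
\item If the $F_i$ can be evaluated separately, then each $F_i$ is evaluated $O(\sqrt{\nu_i}\log(2\nu/(\nu_i\eps)))$ times (Theorem~\ref{thm:each}). Apart from the ratio $\nu/\nu_i$ inside the logarithm, this is the bound of \cite{SY,PY} for a problem that contains no other cone. The factors are arbitrary.
\item If every evaluation is charged as an evaluation of the whole barrier $F$, and the $n_i$ and $\nu_i$ are bounded, then the exponent of $\nu$ falls below $1/2$ (Theorem~\ref{thm:whole}). For $n_i\le 3$ the count is $O(\nu^{1/4+\delta}\log\eps^{-1})$.
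\end{itemize}
Both results concern evaluations only. They do not reduce the number of linear systems, they give nothing new for $N=1$, and their constants are much larger than those in \cite{PY}.

The closest earlier work is the robust interior-point method of Lee, Song, and Zhang \cite{LSZ}, a descendant of Karmarkar's partial updating \cite{Kar}. It takes $O(\sqrt\nu\log^2N\log(\nu/\eps))$ iterations and reuses the derivatives of a block until that block has moved. Dong, Lee, and Ye \cite{DLY} add fixed weights to the blocks. These techniques control an average of the evaluation counts over the blocks. They leave open that one block is evaluated about $\sqrt\nu$ times, and that some block is evaluated in almost every iteration. The bound of \cite{DJLPY} for subgradient oracles is likewise a total over the blocks. Separate bounds for separate oracles are known for first-order methods \cite{Iva}. We know of no earlier result of either kind listed above.

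Our algorithm leaves the central path. As in target-following methods \cite{JRTV}, each block has its own complementarity target. We raise this target in proportion to the distance the block travels. Since the weighted sum of the targets decreases, no block can travel far, which gives the first result. For the second, blocks with large targets move slowly and can be evaluated together at long intervals, while the other blocks stay in regions small enough to tabulate in advance. Raising the weights of fast coordinates is an idea from maximum flow algorithms \cite{Mad,LS}. The size of the tables is bounded through the Ricci curvature of the canonical barrier, following Tholozan's treatment of volume entropy \cite{Tho}.

Section~\ref{sec:pre} collects facts about barriers. Section~\ref{sec:algo} states the algorithm and the two theorems and then proves them. Appendix~A contains two proofs deferred from Section~\ref{sec:pre}. Appendix~B shows that on the central path itself a single block can travel a distance of order $\sqrt\nu$ while the gap falls by a constant factor.

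\section{Preliminaries}\label{sec:pre}

In this section $K\subset\R^n$ is any proper cone with interior $K^\circ$; later it will be one of the factors. A \emph{barrier} always means a logarithmically homogeneous self-concordant barrier.

\subsection{Self-Concordance and Logarithmic Homogeneity}

Let $F$ be a barrier for $K$ with parameter $\nu\ge1$, gradient $g$, and Hessian $H$. Write $\|u\|_a=\la u,H(a)u\ra^{1/2}$ and $\|v\|_a^*=\la v,H(a)^{-1}v\ra^{1/2}$. The following facts are standard \cite{NN,Ren}. If $a\in K^\circ$ and $t:=\|x-a\|_a<1$, then $x\in K^\circ$ and
\begin{gather}
(1-t)^2H(a)\preceq H(x)\preceq(1-t)^{-2}H(a),\label{eq:hess}\\
\|g(x)-g(a)-H(a)(x-a)\|_a^*\le t^2/(1-t).\label{eq:taylor}
\end{gather}
For $\lambda>0$,
\begin{equation}\label{eq:hom}
H(a)a=-g(a),\quad \|a\|_a=\|g(a)\|_a^*=\sqrt\nu,\quad g(a)=\lambda g(\lambda a),\quad H(a)=\lambda^2H(\lambda a).
\end{equation}
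The conjugate barrier is self-concordant, so
\begin{equation}\label{eq:dual}
\|s+g(a)\|_a^*<1\ \Longrightarrow\ s\in(K^*)^\circ,\qquad\text{and hence}\qquad \|u\|_a\le\la-g(a),u\ra\quad(u\in K).
\end{equation}

\begin{definition}
A \emph{$\xi$-record} of $F$ at $a\in K^\circ$ is a vector $\hg$ and a symmetric matrix $\hH$ with
\[
\|\hg-g(a)\|_a^*\le\xi\quad\text{and}\quad(1+\xi)^{-1}H(a)\preceq\hH\preceq(1+\xi)H(a).
\]
Its norms are $|u|=\la u,\hH u\ra^{1/2}$ and $|v|^*=\la v,\hH^{-1}v\ra^{1/2}$.
\end{definition}

Let $\dist$ be the distance in the Riemannian metric $H$ on $K^\circ$. By \eqref{eq:hom}, dilations are isometries, and $x$ has length $\sqrt\nu$ and is orthogonal to the level set of $F$ through $x$. So $K^\circ$ is the Riemannian product of a line and the level set $\Sigma=\{F=0\}$. The quantity
\[
D(a,x):=\min_{\lambda>0}\dist(a,\lambda x)
\]
is the distance in $\Sigma$ between the rays of $a$ and $x$. Integrating \eqref{eq:hess} along curves gives, for $t=\min\{\|x-a\|_a,1\}$,
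\begin{equation}\label{eq:dist}
t-t^2/2\le\dist(a,x)\le-\ln(1-t).
\end{equation}
Given an $r^2$-record at $a$ with $r\le1/100$, we can compute $\hD(a,x):=\inf_{\lambda>0}|\lambda x-a|$. By \eqref{eq:dist}, the numbers $D=D(a,x)$ and $\hD=\hD(a,x)$ satisfy
\begin{equation}\label{eq:compare}
\min\{D,\hD\}\le2r\quad\Longrightarrow\quad\max\{D,\hD\}\le(1+2r)\min\{D,\hD\}.
\end{equation}

\subsection{The Canonical Barrier}

This subsection is needed only for Theorem~\ref{thm:whole}. In the next statement, existence is due to Cheng and Yau, self-concordance to Hildebrand \cite{Hil} and Fox \cite{Fox}, and the curvature bound goes back to Calabi.

\begin{theorem}[see Corollary 1.1 and Theorems 1.3--1.5 in \cite{Fox}]\label{thm:can}
There is a unique smooth convex function $\Phi_K$ on $K^\circ$ that satisfies $\det\nabla^2\Phi_K=e^{2\Phi_K}$, tends to $+\infty$ at the boundary, and has a complete Hessian metric. It is a barrier with parameter $n$, and the Ricci curvature of its Hessian metric is at least $-(n-2)/n$ for $n\ge2$. If $K'\subset K$, then $\Phi_K\le\Phi_{K'}$ on the interior of $K'$. If $S$ is an invertible linear map, then $\Phi_{SK}(Sx)=\Phi_K(x)-\ln|\det S|$.
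\end{theorem}

We call $\Phi_K$ the \emph{canonical barrier}. The next two lemmas are proved in Appendix~A.

\begin{lemma}\label{lem:pack}
Let $n\ge2$, and let $D$ be the distance defined by $\Phi_K$. A set of points in a $D$-ball of radius $\rho$, with pairwise distances at least $\xi\in(0,1)$, has at most $C(n,\xi)(1+\rho)e^{(n-2)\rho/\sqrt n}$ elements.
\end{lemma}

\begin{lemma}\label{lem:sim}
For all $n$, $\hat\nu$, and $\xi>0$ there are a constant $M$ and a procedure with the following property. Given $a\in K^\circ$ and any barrier $F$ for $K\subset\R^n$ with parameter at most $\hat\nu$, it computes a $\xi$-record of $\Phi_K$ at $a$ with at most $M$ evaluations of $F$ and $M$ further operations.
\end{lemma}

\section{The Algorithm}\label{sec:algo}

We return to \eqref{eq:product} and use the notation of \cite{SY,PY}:
\[
\bx=(x;\tau),\quad\bs=(s;\kappa),\quad z=(\bx;y;\bs),\quad\bK=K\times\R_+,\quad\cF=\bK\times\R^m\times\bK^*,\quad\bnu=\nu+1.
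\]
We treat $(x_0,s_0):=(\tau,\kappa)$ as block $0$, with $F_0(\tau)=-\ln\tau$ and $n_0=\nu_0=1$. Sums over $i$ now run from $0$ to $N$, and $g_i,H_i$ are the derivatives of $F_i$. The complementarity gap and the residual of the homogeneous model are
\[
\mu(z)=\frac{\la\bx,\bs\ra}{\bnu},\qquad R(z)=G(y;\bx)-(0;\bs),\qquad
G=\begin{pmatrix}0&A&-b\\-A^\top&0&c\\b^\top&-c^\top&0\end{pmatrix}.
\]
The neighborhood $\cN(\eta)$ consists of the $z\in\cF^\circ$ with $\sum_i(\|s_i/\mu(z)+g_i(x_i)\|_{x_i}^*)^2\le\eta^2$.

Fix a starting point $z^0\in\cF^\circ$. Following Ye, Todd, and Mizuno \cite{YTM}, we work in the affine space
\[
\cL=\{z:\ R(z)=\theta R(z^0)\text{ for some }\theta\in\R,\ \ \la R(z^0),(y;\bx)\ra=-\la\bx^0,\bs^0\ra\}.
\]
Since $G$ is skew-symmetric, any two vectors $z,z'$ satisfy
\[
\la R(z),(y';\bx')\ra+\la R(z'),(y;\bx)\ra=-\la\bx,\bs'\ra-\la\bx',\bs\ra.
\]
It follows that $z^0\in\cL$, that every direction $\Delta z$ parallel to $\cL$ has $\la\Delta\bx,\Delta\bs\ra=0$, and that on $\cL$
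\begin{equation}\label{eq:theta}
\mu(z)=\theta\mu(z^0),\qquad\la\bx,\bs^0\ra+\la\bx^0,\bs\ra=(1+\theta)\la\bx^0,\bs^0\ra.
\end{equation}
For $\eps\in(0,1)$, we call $z\in\cL\cap\cF^\circ$ an \emph{$\eps$-solution} if $\theta\le\eps$. Such a point satisfies the termination criteria of \cite{SY,PY},
\[
\mu(z)\le\eps\mu(z^0)\quad\text{and}\quad\|R(z)\|\le\eps\|R(z^0)\|.
\]
The second identity in \eqref{eq:theta} shows that they are not met merely by scaling $z$ toward zero.

The algorithm has one parameter $r\in(0,1/100]$, from which we set
\[
\alpha=1-15r,\qquad\beta=r^3/\sqrt{\bnu},\qquad h=r^2\beta.
\]
It keeps a \emph{target} $\mu_i>0$ for each block, and their weighted mean $\omega$. Each block also stores an \emph{anchor} $a_i\in K_i^\circ$, an $r^2$-record $(\hg_i,\hH_i)$ of $F_i$ at $a_i$, and an \emph{offset} $e_i$. For vectors of block $i$, the symbols $|\cdot|$ and $|\cdot|^*$ denote the norms of its current record. In place of $g_i$ we use
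\[
\tg_i(x_i):=\hg_i+\hH_i(x_i-a_i)+\max\{0,\,1-|x_i-a_i|/r\}\,e_i,\qquad\text{and we put}\quad\psi_i:=s_i+\mu_i\tg_i(x_i).
\]
To \emph{refresh} block $i$ is to set $a_i:=x_i$, obtain an $r^2$-record there, and set $e_i:=-s_i/\mu_i-\hg_i$. This makes $\psi_i=0$. The error of the old model is thus stored in the offset, which fades out as the block moves and is gone by the next refresh.

The search direction is the solution of
\begin{equation}\label{eq:newton}
R(\Delta z)=\Delta\theta\,R(z^0),\qquad\la R(z^0),(\Delta y;\Delta\bx)\ra=0,\qquad\Delta s_i+\mu_i\hH_i\Delta x_i=-\psi_i\quad(0\le i\le N).
\end{equation}
This square system has one more row and column than the systems in \cite{SY,PY}. It is nonsingular. Indeed, if all $\psi_i=0$, then $\la\Delta\bx,\Delta\bs\ra=0$ forces $\Delta\bx=\Delta\bs=0$. Then $\Delta\theta=0$ by \eqref{eq:theta}, and $A^\top\Delta y=0$ gives $\Delta y=0$. From the solution we compute
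\begin{equation}\label{eq:update}
\begin{gathered}
v_i=\Delta x_i-(\mu_i\hH_i)^{-1}\Delta s_i,\qquad\sigma_i=\frac{|v_i|}{\sqrt{\nu_i}},\qquad\pi_i=\frac{\nu_i\mu_i}{\bnu\omega},\qquad\bar\sigma=\sum_i\pi_i\sigma_i,\\
\gamma_i=\alpha(\sigma_i-\bar\sigma)-2h+h\omega/\mu_i.
\end{gathered}
\end{equation}
Here $\sigma_i$ measures the speed of block $i$, and $\gamma_i$ is the relative change of its target.

\begin{algorithm}[ht]
\caption{Homogeneous Algorithm with Adaptive Targets}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z^0\in\cF^\circ$ and $\omega^0>0$ with $\|s_i^0/\omega^0+g_i(x_i^0)\|^*_{x_i^0}\le r^2$ for all $i$
\STATE Set $z\leftarrow z^0$, $\omega\leftarrow\omega^0$, and $\mu_i\leftarrow\omega^0$ for all $i$. Refresh every block.
\WHILE{$\omega>\eps\omega^0/2$}
\STATE Solve \eqref{eq:newton} and compute \eqref{eq:update}.
\STATE Set $z\leftarrow z+\Delta z$, $\omega\leftarrow(1-h)\omega$, and $\mu_i\leftarrow(1+\gamma_i)\mu_i$ for all $i$.
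\STATE Refresh a set of blocks that includes all with $|x_i-a_i|>2r$ and none with $|x_i-a_i|<r$.
\ENDWHILE
\RETURN $z$
\end{algorithmic}
\end{algorithm}

Our two results come from two ways of choosing the blocks to refresh.

\begin{theorem}\label{thm:each}
Let $z^0\in\cN(10^{-4})$. Run Algorithm~\ref{alg} with $r=1/100$ and $\omega^0=\mu(z^0)$, and refresh block $i$ by one evaluation of $F_i$ whenever $|x_i-a_i|\ge r$. The algorithm returns an $\eps$-solution after $O(\sqrt\nu\ln(2/\eps))$ iterations. The numbers $q_i$ of evaluations of $F_i$ satisfy
\[
q_i=O\Big(\sqrt{\nu_i}\,\ln\frac{2\nu}{\nu_i\eps}\Big)\quad\text{for every }i,\qquad\text{and}\qquad\Big(\sum_iq_i^2\Big)^{1/2}=O\Big(\sqrt\nu\,\ln\frac2\eps\Big).
\]
All implied constants are absolute.
\end{theorem}

The second bound shows that no $q_i$ exceeds the order of the count in \cite{PY}. For bounded $\nu_i$, it also gives $\sum_iq_i=O(N\ln(2/\eps))$ in place of $O(N^{3/2}\ln(2/\eps))$.

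\begin{theorem}\label{thm:whole}
Fix $d\ge2$, $\hat\nu\ge1$, and $\delta>0$. There is a deterministic algorithm for the problems with $n_i\le d$ and $\nu_i\le\hat\nu$ for all $i$ that has the following property. Given any $\bx^0\in\bK^\circ$ and $y^0\in\R^m$, it chooses $\bs^0\in(\bK^*)^\circ$ with $n_i/2\le\la x_i^0,s_i^0\ra\le2n_i$ for all $i$. It then returns an $\eps$-solution after $O(\sqrt\nu\ln(2/\eps))$ linear systems \eqref{eq:newton} and a total of
\[
O\Big(\nu^{\frac12-\frac1{2(d-1)}+\delta}\,\ln\frac2\eps\Big)
\]
evaluations of $F$ at points of $K^\circ$. The implied constants depend only on $d$, $\hat\nu$, and $\delta$.
\end{theorem}

The algorithm of Theorem~\ref{thm:whole} is Algorithm~\ref{alg} applied to the canonical barriers of the factors, which are simulated from $F$ by Lemma~\ref{lem:sim}. For this reason it picks $\bs^0$ itself. The simulation uses a finite table that depends only on $d,\hat\nu,\delta$; we prove that this table exists but do not construct it.

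\subsection{Invariants}

Put $\Psi^2:=\sum_i(|\psi_i|^*)^2/\mu_i$ and $w_i:=\mu_i/\omega$. The norms of an $r^2$-record differ from the local norms at its anchor by a factor of at most $1.0001$, and we use this without comment.

\begin{proposition}\label{prop:inv}
After the initialization and after every iteration, $z\in\cL$ and
\begin{equation}\label{eq:inv}
\sum_i\nu_i\mu_i=\bnu\omega,\qquad\Psi^2\le r^6\omega,\qquad w_i\ge r^2,\quad|x_i-a_i|\le2r,\quad|e_i|^*\le8r^2\quad\text{for all }i.
\end{equation}
Algorithm~\ref{alg} returns an $\eps$-solution after $T\le\lceil h^{-1}\ln(2/\eps)\rceil$ iterations.
\end{proposition}

\begin{proof}
Initially $\Psi=0$, $w_i=1$, $x_i=a_i$, and $|e_i|^*\le3r^2$. All steps are parallel to $\cL$. Assume \eqref{eq:inv} at the start of an iteration, and mark updated values with $+$.

\emph{The step.} The cross terms $\la\Delta x_i,\Delta s_i\ra$ sum to zero, so
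\begin{equation}\label{eq:energy}
\sum_i\mu_i|v_i|^2=\sum_i\Big(\mu_i|\Delta x_i|^2+\frac{(|\Delta s_i|^*)^2}{\mu_i}\Big)=\Psi^2\le r^6\omega.
\end{equation}
In particular,
\begin{equation}\label{eq:step}
\max\{|\Delta x_i|,\ |v_i|,\ |\psi_i|^*/\mu_i\}\le r^3/\sqrt{w_i}\le r^2.
\end{equation}
Thus $|x_i^+-a_i|\le2.01r$ and $x_i^+\in K_i^\circ$.

\emph{The targets.} The $\pi_i$ sum to one. In the norm $\|u\|_\pi=(\sum_i\pi_iu_i^2)^{1/2}$, inequality \eqref{eq:energy} says $\|\sigma\|_\pi\le\beta$. Hence $\alpha\bar\sigma+2h$ lies in $[0,\beta]$. So does $h/w_i$, and therefore
\begin{equation}\label{eq:gamma}
|\gamma_i-\alpha\sigma_i|\le\beta,\qquad\mu_i^+\ge(1-\beta)\mu_i+h\omega\ge r^2\omega\ge r^2\omega^+.
\end{equation}
Next, $\sum_i\pi_i/w_i=1$. This gives $\sum_i\pi_i\gamma_i=-h$, which preserves the first invariant. It also gives $\sum_i\pi_i/w_i^2\le r^{-2}$. Since $\|\sigma-\bar\sigma\|_\pi\le\|\sigma\|_\pi$, we obtain
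\begin{equation}\label{eq:gammanorm}
\|\gamma\|_\pi\le\alpha\beta+2h+h/r=(1-14r+2r^2)\beta.
\end{equation}

\emph{The proximity.} Before any refresh, the new value of $\psi_i$ is, by \eqref{eq:newton},
\begin{equation}\label{eq:psinew}
\psi_i'=\mu_i\big(\gamma_i\tg_i(x_i^+)+\zeta_i\big),\qquad\zeta_i:=\tg_i(x_i^+)-\tg_i(x_i)-\hH_i\Delta x_i.
\end{equation}
Only the offset term of $\tg_i$ contributes to $\zeta_i$. Using this and \eqref{eq:hom}, we have
\begin{equation}\label{eq:zeta}
|\zeta_i|^*\le8r|\Delta x_i|,\qquad|\tg_i(x_i^+)|^*\le\sqrt{1+r^2}(\sqrt{\nu_i}+r^2)+2.01r+8r^2\le(1+3r)\sqrt{\nu_i}.
\end{equation}
By \eqref{eq:energy}, \eqref{eq:gammanorm}, and $\sqrt{\bnu}\beta=r^3$,
\[
\Big(\sum_i\frac{(|\psi_i'|^*)^2}{\mu_i}\Big)^{1/2}\le\big[(1+3r)(1-14r+2r^2)+8r\big]r^3\sqrt\omega\le(1-3r)r^3\sqrt\omega.
\]
As $\mu_i^+\ge(1-\beta)\mu_i$ and $(1-3r)^2\le(1-\beta)(1-h)$, it follows that $\sum_i(|\psi_i'|^*)^2/\mu_i^+\le r^6\omega^+$. In particular, $|\psi_i'|^*/\mu_i^+\le r^2$. A refresh replaces a term of this sum by zero, so the second invariant is preserved.

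\emph{The refreshes.} The refresh rule restores $|x_i-a_i|\le2r$. If block $i$ is refreshed, then $|x_i^+-a_i|\ge r$, so the old offset does not appear in $\tg_i(x_i^+)$. Let $t=\|x_i^+-a_i\|_{a_i}\le2.02r$. Since $s_i^+/\mu_i^+=\psi_i'/\mu_i^+-\hg_i-\hH_i(x_i^+-a_i)$, inequality \eqref{eq:taylor} gives
\[
\|s_i^+/\mu_i^++g_i(x_i^+)\|_{a_i}^*\le1.0001r^2+r^2+r^2t+\frac{t^2}{1-t}\le6.3r^2.
\]
By \eqref{eq:hess}, the norm of this vector at $x_i^+$ is at most $6.5r^2$. The new record adds an error of at most $r^2$, so the new offset has norm at most $8r^2$. This proves \eqref{eq:inv}.

\emph{Termination.} The invariants imply $\|x_i-a_i\|_{a_i}\le3r$ and
\[
\|s_i/\mu_i+g_i(a_i)\|_{a_i}^*\le r^2+1.0001(r^2+2r+8r^2)\le3r.
\]
Hence $z\in\cF^\circ$ by \eqref{eq:dual}, and $\la x_i,s_i\ra\le(1+3r)^2\nu_i\mu_i$ by \eqref{eq:hom}. The input condition gives $\la x_i^0,s_i^0\ra\ge(1-r^2)\nu_i\omega^0$. Summing over $i$ and using \eqref{eq:theta}, we get $\theta\le2\omega/\omega^0$. Finally, $\omega\le e^{-hk}\omega^0$ after $k$ iterations.
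\end{proof}

\subsection{Movement}

The next proposition bounds the distance a block travels by the growth of its relative target $w_i$. The coefficient $1/2$ in \eqref{eq:mov3} determines the exponent in Theorem~\ref{thm:whole}. From here on, the constants in $O(r)$ and $O(r^2)$ are absolute.

\begin{proposition}\label{prop:move}
Fix a block $i$ and a set $I$ of consecutive iterations. Let $w_i^{\rm in}$ and $w_i^{\rm out}$ be the values of $w_i$ before and after $I$, and put $S_i=\sum_I(\sigma_i+\beta)$. Then
\begin{align}
(1-16r)S_i&\le\ln(w_i^{\rm out}/w_i^{\rm in})+3\beta|I|,\label{eq:mov1}\\
\sum_I|\Delta x_i|&\le2\sqrt{\nu_i}\,S_i+r^2,\label{eq:mov2}\\
\sum_ID(x_i,x_i^+)&\le\big(\tfrac12+O(r)\big)\sqrt{\nu_i}\,S_i+O(r^2).\label{eq:mov3}
\end{align}
\end{proposition}

\begin{proof}
We drop the index $i$, except in $\nu_i$. By \eqref{eq:gamma}, $w^+/w\ge1+\gamma\ge(1-\beta)(1+\alpha\sigma)$. Since $\sigma\le r^2$, this gives $\ln(w^+/w)\ge(1-16r)\sigma-2\beta$. Summing yields \eqref{eq:mov1}.

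By \eqref{eq:newton} and \eqref{eq:update},
\begin{equation}\label{eq:half}
2\Delta x=v-(\mu\hH)^{-1}\psi.
\end{equation}
Consider an iteration of $I$ other than the first, and mark quantities of the preceding iteration with a superscript minus. If the block has just been refreshed, then $\psi=0$. Otherwise its record is unchanged, and \eqref{eq:psinew} reads
\begin{equation}\label{eq:prev}
\psi/\mu=(\gamma^-\tg(x)+\zeta^-)/(1+\gamma^-).
\end{equation}
In both cases, \eqref{eq:gamma} and \eqref{eq:zeta} give $|\psi|^*/\mu\le1.1\sqrt{\nu_i}(\sigma^-+\beta)+0.1|\Delta x^-|$. In the first iteration of $I$ we use $|\psi|^*/\mu\le r^2$. Summing the norms in \eqref{eq:half} yields $1.9\sum_I|\Delta x|\le2.1\sqrt{\nu_i}S+r^2$, which implies \eqref{eq:mov2}.

For \eqref{eq:mov3}, we show that the last term of \eqref{eq:half} is almost a multiple of $x$. By \eqref{eq:hom},
\[
\tg(x)+\hH x=(\hg-g(a))+(\hH-H(a))a+2\hH(x-a)+\max\{0,1-|x-a|/r\}\,e,
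\]
so $|\tg(x)+\hH x|^*\le5r\sqrt{\nu_i}$. Hence \eqref{eq:prev} can be written as $-(\mu\hH)^{-1}\psi=2\lambda x+u$, where $2\lambda=\gamma^-/(1+\gamma^-)$ and
\[
|\lambda|\le r^2,\qquad|u|\le9r\big(\sqrt{\nu_i}(\sigma^-+\beta)+|\Delta x^-|\big).
\]
After a refresh, the same holds with $\lambda=0$ and $u=0$. Now \eqref{eq:half} becomes
\[
\frac{x^+}{1+\lambda}-x=\frac{v+u}{2(1+\lambda)}.
\]
This vector has norm $O(r^2)$, and $\|\cdot\|_x\le(1+O(r))|\cdot|$ by \eqref{eq:hess}. Thus \eqref{eq:dist} gives $D(x,x^+)\le(\frac12+O(r))(|v|+|u|)$. We have $\sum|v|\le\sqrt{\nu_i}S$, and \eqref{eq:mov2} gives $\sum|u|\le9r(3\sqrt{\nu_i}S+r^2)$. The first iteration of $I$ contributes $O(r^2)$ by \eqref{eq:step}. This proves \eqref{eq:mov3}.
\end{proof}

\subsection{Tabulation}

In this subsection $n_i\le d$, the given barrier $F_i$ has parameter at most $\hat\nu$, and all records and distances refer to $\Phi_{K_i}$. We write $O_*(\cdot)$ when the constant may depend on $d$, $\hat\nu$, and $r$.

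\begin{lemma}\label{lem:table}
Let $p\in K_i^\circ$ and $\rho\ge0$. With
\[
O_*\big((1+\rho)\,e^{(1+O(r))(d-2)\rho/\sqrt{n_i}}\big)
\]
evaluations of $F_i$, one can build a list that supplies an $r^2$-record at every $x$ with $D(p,x)\le\rho$, without further evaluations.
\end{lemma}

\begin{proof}
Let $\xi=r^3$. The list consists of points with $\xi$-records, each obtained from Lemma~\ref{lem:sim}. If $n_i=1$, the single point $p$ suffices by \eqref{eq:hom}, so assume $n_i\ge2$.

We build the list in generations, starting with $p$ as generation $0$. For each point $a$ of generation $j-1$, take $O_*(1)$ candidates that form a $\xi$-dense subset of the ellipsoid $\{x:|x-a|\le r\}$, in the norm of the record at $a$. Examine the candidates one by one. Add a candidate $x$ to generation $j$ unless $\hD(a',x)\le\xi$ for some point $a'$ already listed.

Put $\ell=r/(1+2r)-3\xi$. We claim that every $x$ with $D(p,x)\le j\ell$ is within distance $3\xi$ of a listed point of generation at most $j$. This is clear for $j=0$. For $j\ge1$, apply the claim for $j-1$ to a point on a shortest geodesic from $p$ to $x$. This gives a point $a$ of generation at most $j-1$ with $D(a,x)\le\ell+3\xi=r/(1+2r)$. By \eqref{eq:compare}, a positive multiple of $x$ lies in the ellipsoid of $a$. By \eqref{eq:hess} and \eqref{eq:dist}, $x$ is then within $1.1\xi$ of a candidate of $a$. By \eqref{eq:compare}, that candidate is within $1.1\xi$ of a listed point of generation at most $j$. The claim follows.

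We stop at generation $\lceil\rho/\ell\rceil$. By \eqref{eq:compare}, the listed points have pairwise distances at least $\xi/2$, and their distances from $p$ are at most $(1+2r)r\lceil\rho/\ell\rceil\le(1+O(r))\rho+1$. Lemma~\ref{lem:pack} now gives the stated count.

Finally, let $D(p,x)\le\rho$. By the claim and \eqref{eq:compare}, a search of the list finds a point $a$ and $\lambda>0$ with $|\lambda x-a|\le4\xi$. By \eqref{eq:hess} and \eqref{eq:taylor}, the record $(\hg,\hH)$ at $a$ is a $12\xi$-record at $\lambda x$. Since $12\xi\le r^2$, \eqref{eq:hom} shows that $(\lambda\hg,\lambda^2\hH)$ is an $r^2$-record at $x$.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
A point of $\cN(r^2)$ satisfies the input condition with $\omega^0=\mu(z^0)$. Proposition~\ref{prop:inv} gives the iteration bound and $\beta T=O(\ln(2/\eps))$.

Between two consecutive refreshes, block $i$ moves by at least $r$ in a fixed norm. Hence $q_i\le1+r^{-1}\sum|\Delta x_i|$, where the sum is over all iterations. Initially $w_i=1$, and the first invariant gives $w_i\le\bnu/\nu_i$ throughout. So \eqref{eq:mov1} and \eqref{eq:mov2} yield
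\[
q_i=O\big(1+\sqrt{\nu_i}\,(\ln(\bnu/\nu_i)+\beta T)\big),
\]
which is the first bound. For the second, \eqref{eq:energy} and $w_i\ge r^2$ give $\sum_i|\Delta x_i|^2\le r^4$ in each iteration. By the triangle inequality, $(\sum_iq_i^2)^{1/2}\le\sqrt{N+1}+rT$, and $N\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Both $n$ and $\nu$ lie between $N$ and a constant multiple of $N$, so it suffices to prove the bounds with $n$ in place of $\nu$. One evaluation of $F$ at $(x_1,\dots,x_N)$ evaluates every $F_i$ at a point chosen freely for that block. Procedures for different blocks can therefore run side by side, at the cost of the longest one.

We run Algorithm~\ref{alg} for the barriers $\Phi_{K_i}$, so that $n_i$ and $n+1$ take the roles of $\nu_i$ and $\bnu$. The notion of an $\eps$-solution does not depend on the barrier. We compute $r^2$-records at the points $x_i^0$ by Lemma~\ref{lem:sim}, and set $s_i^0=-\hg_i$ and $\omega^0=1$. The input condition holds, and $|\la x_i^0,s_i^0\ra-n_i|\le r^2\sqrt{n_i}$.

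Let $W=n^{1/(d-1)}$, and call block $i$ \emph{light} at times when $w_i\le W$. Divide the iterations into epochs of length $\lceil\sqrt n\rceil$, and let $p_i$ be the value of $x_i$ at the start of the current epoch. Suppose that block $i$ is light after some iteration of this epoch. We apply \eqref{eq:mov1} and \eqref{eq:mov3} to the iterations of the epoch so far, for which $\beta|I|\le1$, $w_i^{\rm in}\ge r^2$, and $w_i^{\rm out}\le W$. This gives
\[
D(p_i,x_i)\le\rho_i:=\big(\tfrac12+C_0r\big)\sqrt{n_i}\,\ln(W/r^2)+C_0\sqrt{n_i}
\]
with an absolute constant $C_0$. At the start of each epoch we build the list of Lemma~\ref{lem:table} for $(p_i,\rho_i)$ in every block. We then refresh as follows.
\begin{itemize}
\item In every iteration, each light block with $|x_i-a_i|\ge r$ is refreshed from its list.
\item In every $\lfloor\sqrt W\rfloor$-th iteration, all blocks with $|x_i-a_i|\ge r$ are refreshed by Lemma~\ref{lem:sim}. We call this a \emph{joint refresh}.
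\end{itemize}

We check by induction that this policy is allowed, by showing that $|x_i-a_i|$ never exceeds $2r$. Consider the last earlier time at which block $i$ was light or a joint refresh took place; the initialization is such a time. Just after it, $|x_i-a_i|<r$. At most $\sqrt W$ steps have been taken since, with the same record. By \eqref{eq:step}, the first has norm at most $r^2$. Each of the others starts with $w_i>W$ and so has norm at most $r^3/\sqrt W$. Hence $|x_i-a_i|<r+r^2+r^3<2r$.

By Proposition~\ref{prop:inv}, we obtain an $\eps$-solution after $T=O_*(\sqrt n\ln(2/\eps))$ iterations. There are $O_*(\ln(2/\eps))$ epochs and at most $2T/\sqrt W$ joint refreshes. The number of evaluations of $F$ is therefore
\[
O_*\Big(\big[(1+\ln W)\,W^{(1+O(r))(d-2)/2}+\sqrt{n/W}\,\big]\ln\frac2\eps\Big).
\]
By the choice of $W$, both $W^{(d-2)/2}$ and $\sqrt{n/W}$ equal $n^{\frac12-\frac1{2(d-1)}}$. The remaining factor is at most $(1+\ln n)\,n^{O(r)}$, which is $O_*(n^\delta)$ once $r$ is fixed small enough in terms of $\delta$.
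\end{proof}

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Since $K^\circ$ is the Riemannian product of a line and $\Sigma$, Theorem~\ref{thm:can} shows that $\Sigma$ is a complete $(n-1)$-dimensional manifold with Ricci curvature at least $-(n-2)/n$. This is the Ricci curvature of the $(n-1)$-dimensional space of constant curvature $-1/n$. By Bishop's volume comparison theorem, a ball of radius $\rho+1$ in $\Sigma$ has volume at most
\[
C(n)\int_0^{\rho+1}\sinh^{n-2}(t/\sqrt n)\,dt\le C'(n)(1+\rho)e^{(n-2)\rho/\sqrt n}.
\]
For $n=2$ the bound is immediate, as $\Sigma$ is a curve.

By \eqref{eq:dist}, the ball of radius $\xi/2$ about $a$ in $K^\circ$ contains the ellipsoid $\{x:\|x-a\|_a\le\xi/4\}$. By \eqref{eq:hess}, its volume is bounded below in terms of $n$ and $\xi$. This ball lies in the product of an interval of length $\xi$ and a ball of radius $\xi/2$ in $\Sigma$, so the volume of the latter is bounded below in the same way. The open balls of radius $\xi/2$ in $\Sigma$ about the given points are disjoint and lie in a ball of radius $\rho+1$. Comparing volumes proves the lemma.
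\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
For $n=1$ the canonical barrier is $-\ln|x|$, so let $n\ge2$. By Theorem~\ref{thm:can}, records of $\Phi_K$ transform along with linear changes of coordinates. After one evaluation at $a$, we choose coordinates in which $a=(1;0)$, the hyperplane $g(a)^\perp$ is $\{0\}\times\R^{n-1}$, and $\|\cdot\|_a$ is the Euclidean norm on this hyperplane. Then $K$ is the cone over $\{1\}\times Q$ for a convex body $Q$. Let $B$ be the unit ball. We have $B\subset Q$ by self-concordance. We also have $Q\subset\hat\nu B$, since $\|u\|_a\le\|a+u\|_a\le\hat\nu$ for $u\in\{0\}\times Q$ by \eqref{eq:hom} and \eqref{eq:dual}. The family $\mathcal Q$ of convex bodies between $B$ and $\hat\nu B$ is compact in the Hausdorff metric.

\emph{Approximating $Q$.} Let $u$ be a unit vector in the hyperplane, and let $t^*\in[1,\hat\nu]$ be the largest $t$ with $a+tu\in K$. For $0\le t<t^*$, put $x=a+tu$ and $\ell=\min\{1,t^*-t\}$. Then $x\pm\ell u\in K$, so \eqref{eq:dual} gives
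\begin{equation}\label{eq:chord}
2\ell\|u\|_x\le\|x+\ell u\|_x+\|x-\ell u\|_x\le2\la-g(x),x\ra\le2\hat\nu.
\end{equation}
The update $t\leftarrow t+1/(2\|u\|_x)$ therefore keeps $x$ in $K^\circ$ and multiplies $t^*-t$ by at most $1-1/(2\hat\nu^2)$. So a bounded number of evaluations finds $t^*$ to any fixed accuracy. The radial functions of the bodies in $\mathcal Q$ have a common Lipschitz constant. Repeating the search for a fixed finite net of directions thus determines $Q$ to any fixed Hausdorff accuracy.

\emph{Continuity.} Write $\Phi_Q$ for the canonical barrier of the cone over $\{1\}\times Q$. We show that its gradient and Hessian at $a$ depend continuously on $Q\in\mathcal Q$; see \cite{BH} for results of this kind. If $Q_j\to Q$, then $\lambda_j^{-1}Q\subset Q_j\subset\lambda_jQ$ with $\lambda_j\to1$. By the last two statements of Theorem~\ref{thm:can}, $\Phi_{Q_j}\to\Phi_Q$ uniformly on a small ball about $a$. On that ball the Hessians of the $\Phi_{Q_j}$ are uniformly bounded, by the argument of \eqref{eq:chord} applied to these barriers in arbitrary directions. Self-concordance then bounds their third derivatives. By the Arzel\`a--Ascoli theorem, the gradients and Hessians at $a$ converge to those of $\Phi_Q$.

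By compactness, this dependence is uniformly continuous, and the Hessians range over a compact set of positive definite matrices. Hence there is $\xi'>0$ such that the derivatives of $\Phi_{Q'}$ at $a$ form a $\xi$-record of $\Phi_Q$ whenever $Q,Q'\in\mathcal Q$ are within distance $\xi'$. Fix a sufficiently dense finite subset of $\mathcal Q$. For each of its members, store these derivatives and the values of the radial function on the net of directions. The procedure measures $Q$ as above, selects a member within distance $\xi'$ of $Q$, and returns its stored derivatives.
\end{proof}

\section{A Counterexample for the Central Path}

We show that no bound like Proposition~\ref{prop:move} holds along the central path, even in linear programming. Let $k$ be even, let $j$ range over $k+1,\dots,2k$, and put $\ell_j=100(u-j)+(-1)^jv$. Consider
\[
\min\ 200ku+v+\sum_jt_j\quad\text{s.t.}\quad-1\le v\le1,\quad-t_j\le\ell_j\le t_j,\quad u\ge0,
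\]
where the constraint $u\ge0$ is listed $100k^2$ times. In terms of its slacks, this is an instance of (P) over an orthant with $\nu=100k^2+2k+2$. We regard the slacks $(1-v,1+v)$ as one block.

Let $\phi(\xi)=\xi/(1+\sqrt{1+\xi^2})$. On the central path of the logarithmic barrier, $t_j=\mu+(\mu^2+\ell_j^2)^{1/2}$, and the remaining optimality conditions are
\[
2k+\sum_j\phi(\ell_j/\mu)=\frac{k^2\mu}{u},\qquad1+\sum_j(-1)^j\phi(\ell_j/\mu)=-\frac{2\mu v}{1-v^2}.
\]
Since $|\phi|<1$, the first equation gives $k\mu/3<u<k\mu$. So, as $\mu$ decreases from $6$ to $1$, the variable $u$ passes through $i+\frac12$ for $i=2k-1,\dots,k$ in turn.

At $u=i+\frac12$ we have $1+\sum_j(-1)^j\operatorname{sign}(u-j)=(-1)^i$. We compare this with the left-hand side of the second equation. First, $0<\phi'(\xi)\le\xi^{-2}$, so dropping $v$ from the $\ell_j$ changes that side by at most $\mu\sum_j(98(u-j))^{-2}<0.01$. Second, $1-|\phi(\xi)|$ decreases in $|\xi|$ and is at most $1/|\xi|$. Replacing $\phi$ by the sign function therefore adds two alternating sums, each of size at most $\mu/50\le0.12$. Hence $v$ has the sign of $-(-1)^i$, and $2\mu|v|/(1-v^2)\ge3/4$, which gives $|v|\ge1/17$.

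Thus $v$ crosses the interval $[-1/17,1/17]$ at least $k-1$ times. The block $(1-v,1+v)$ travels a distance $\Omega(\sqrt\nu)$ in its local norm, even modulo scaling, while the gap falls by a factor of $6$. With $\tau=1$ and $\kappa=\mu$, this path is also the central path in the space $\cL$ defined by its point at $\mu=6$. Started from that point with $\eps=1/6$, Algorithm~\ref{alg} moves the same block a distance $O(\ln\nu)$, by \eqref{eq:mov1} and \eqref{eq:mov2}.

\end{document}
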